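\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Doubling Proof of Log-Concave Coupling\\for Neural Net Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the log-concave coupling theorem of McDonald and Barron. The theorem pairs neuron weights $w$ with an auxiliary random variable $\xi$. It states that, under a Gaussian prior of small variance, both $w|\xi$ and $\xi$ have strictly log concave densities in every dimension.

The original proof rests on Caffarelli's contraction theorem and the Brascamp--Lieb inequality. We assume neither of these, nor Pr\'ekopa's theorem. Comparison with Gaussian integrals shows that the worst possible failure of log concavity of a marginal is a finite number $D$. Taking two independent copies shows that $D\leq D/2$.

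A second use of two copies treats prior variances at and above the stated threshold. The claim that the threshold can be exceeded turns out to need a hypothesis, and we prove it under a condition that is both necessary and sufficient. The condition always holds for tanh and can fail for the squared ReLU.
\end{abstract}

\section{Introduction}
A Bayesian fit of a neural network is only as useful as our ability to sample its posterior. Most guarantees for Markov Chain Monte Carlo ask for a log concave target, which a nonlinear activation need not provide. McDonald and Barron \cite{MB1} address this by adding Gaussian noise to a linear image of the weights $w$. If the result $\xi$ has a log concave density, and so does $w$ given $\xi$, then two log concave draws produce a posterior sample.

Their main result concerns the prior $\mathcal N(0,\sigma_0^2I)$ and an explicit threshold $\sigma_*$. It asserts that $p(\xi)$ is strictly log concave for $\sigma_0\leq\sigma_*$, and also for some larger $\sigma_0$. Below the threshold, they bound the covariance of $w|\xi$ by Caffarelli's contraction theorem \cite{Caf,CP}. At and above it, they combine integration by parts, the Brascamp--Lieb inequality \cite{BL76} and a singular value decomposition.

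The shortest earlier route we know, noted in \cite[Sec.~4.4]{MB2}, obtains the covariance bound directly from Brascamp--Lieb. The work then lies in that inequality, whose usual proofs proceed by induction on dimension \cite{BL76}, by solving an elliptic equation (see \cite{CLR}), or by linearizing the Pr\'ekopa--Leindler inequality \cite{BoL}.

The idea of this paper is that the curvature of $-\log p(w|\xi)$ is bounded above as well as below. Integrating over $w$ is therefore the same as maximizing over $w$, up to a bounded factor, and maximizing plainly preserves log concavity. The error caused by that factor is halved when we pass to two independent copies, so it must vanish. This is Lemma~\ref{lem:marg}. With one completion of the square, it proves the result for $\sigma_0<\sigma_*$ without any covariance estimate. A scalar variance comparison handles the remaining values of $\sigma_0$.

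One correction is needed. The assertion about larger variances \cite[Lemma~3]{MB1} is false for some data, as Remark~\ref{rem:counter} shows. We prove it in every case in which it is true. The discussion of the uniform prior in \cite{MB1}, which rests on a conjecture, is a separate matter that we do not treat.

\section{Model Parameters and the Joint Density}
Fix inputs $x_1,\dots,x_n\in\mathbb R^d$, forming the rows of a matrix $X$, residuals $r_1,\dots,r_n$, and a scaling $\alpha>0$. Let the activation $\psi$ have a $c$-Lipschitz derivative. This is the form of the condition $|\psi''|\leq c$ that includes the squared ReLU. The posterior is
\begin{align*}
p(w)\propto e^{F(w)-\|w\|^2/(2\sigma_0^2)},\quad F(w)=\alpha\sum_{i=1}^n r_i\psi(x_i\cdot w).
\end{align*}
We call it proper if it can be normalized.

Let $M$ be the matrix with rows $(\alpha c|r_i|)^{1/2}x_i$. The auxiliary variable is $\xi=Mw+Z$, where $Z\sim\mathcal N(0,I)$ is independent of $w$. The joint density is proportional to $e^{-J}$, where
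\begin{align*}
J(w,\xi)=\frac{\|w\|^2}{2\sigma_0^2}-F(w)+\frac12\|\xi-Mw\|^2.
\end{align*}
With $\lambda_{\max}$ the largest eigenvalue of $X^TX$, the threshold is
\begin{align*}
\sigma_*^2=\frac{1}{\alpha c\|r\|_\infty\lambda_{\max}}.
\end{align*}
We take the denominator to be positive, since otherwise $\xi=Z$.

We measure curvature by second differences,
\begin{align*}
\Delta_hf(x)=f(x+h)+f(x-h)-2f(x).
\end{align*}
An inequality for $\Delta_hf$ with no base point is meant at every base point. For continuous $f$, the bound $\Delta_hf\geq A\|h\|^2$ for all $h$ says that $f-A\|\cdot\|^2/2$ is convex. If $A>0$ we then call $e^{-f}$ strongly log concave.

Since $|\Delta_u\psi|\leq cu^2$, the definitions give
\begin{align}
|\Delta_hF|&\leq\|Mh\|^2\leq\|h\|^2/\sigma_*^2,\label{eq:F}\\
\Delta_{(h,k)}J&=\|h\|^2/\sigma_0^2-\Delta_hF+\|k-Mh\|^2.\label{eq:J}
\end{align}

\section{Log Concavity of the Conditional and the Marginal}

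\begin{theorem}\label{thm}
For all $n$, $d$, $\sigma_0$ and $\xi$, the density $p(w|\xi)\propto e^{-J(w,\xi)}$ is strongly log concave. The marginal satisfies the following.
\begin{enumerate}
\item[a)] If $\sigma_0<\sigma_*$, the posterior is proper and
\begin{align*}
\nabla^2\log p(\xi)\preceq-(1-\sigma_0^2/\sigma_*^2)I.
\end{align*}
If $\sigma_0=\sigma_*$ and the posterior is proper, then $\nabla^2\log p(\xi)\prec0$ at every $\xi$.
\item[b)] Some $\sigma_0>\sigma_*$ gives a proper posterior and a log concave $p(\xi)$ if and only if there are constants $\kappa<\sigma_*^{-2}$ and $C\geq0$ with
\begin{align}
\Delta_hF\leq\kappa\|h\|^2+C\quad\text{for all }h.\label{eq:cond}
\end{align}
In that case the posterior is proper and $p(\xi)$ is strongly log concave for all $\sigma_0$ near $\sigma_*$.
\end{enumerate}
\end{theorem}

Properness is implicit in \cite{MB1}, as $p(\xi)$ is undefined without it. Condition (\ref{eq:cond}) holds for all data when $\psi$ is Lipschitz, as tanh is, because $\Delta_hF$ is then at most a constant times $\|h\|$. By (\ref{eq:F}), it also holds for every activation when the operator norm of $M$ is less than $1/\sigma_*$.

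\subsection{The Reverse Conditional $p(w|\xi)$}
Setting $k=0$ in (\ref{eq:J}) and using (\ref{eq:F}),
\begin{align}
\sigma_0^{-2}\|h\|^2\leq\Delta_{(h,0)}J\leq(\sigma_0^{-2}+2\sigma_*^{-2})\|h\|^2.\label{eq:two}
\end{align}
The lower bound is the first assertion of the theorem, obtained as in \cite{MB1}. The upper bound is what makes the next step elementary.

\subsection{The Marginal $p(\xi)$}
Put $q(\xi)=\int e^{-J(w,\xi)}dw$. By (\ref{eq:two}), this is $e^{-\|\xi\|^2/2}$ times an everywhere finite Laplace transform, so it is smooth. By Tonelli's theorem, $q$ is integrable exactly when the posterior is proper, and then $p(\xi)\propto q(\xi)$. In particular, strong log concavity of $q$ implies properness.

\subsubsection{Prior Variance Below the Threshold}~\\
We first show that a lower bound on second differences survives integration.

\begin{lemma}\label{lem:marg}
Let $V(y,t)$ be a $C^1$ function on $\mathbb R^N\times\mathbb R^\ell$. Let $s\in\mathbb R^\ell$, $\omega\in\mathbb R$ and $0<A\leq B$. Suppose that for all $h\in\mathbb R^N$,
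\begin{align*}
A\|h\|^2\leq\Delta_{(h,0)}V\leq B\|h\|^2,\qquad\Delta_{(h,s)}V\geq\omega.
\end{align*}
Then $W(t)=-\log\int e^{-V(y,t)}dy$ satisfies $\Delta_sW\geq\omega$.
\end{lemma}

\begin{proof}
Fix the dimensions, the step $s$ and the ratio $B/A$. Let $D$ be the supremum of $\omega-\Delta_sW(t)$ over all $t$ and all $V,\omega,A,B$ that satisfy the hypotheses with this ratio. We must show $D\leq0$.

\emph{First, $D$ is finite.} Let $y_t$ minimize $V(\cdot,t)$, with minimum $\underline V(t)$. Then $V(y,t)-\underline V(t)$ lies between $\frac A2\|y-y_t\|^2$ and $\frac B2\|y-y_t\|^2$. Integrating the two Gaussians shows that $W-\underline V$ lies between $\frac N2\log\frac A{2\pi}$ and $\frac N2\log\frac B{2\pi}$. Hence
\begin{align}
|\Delta_sW-\Delta_s\underline V|\leq N\log(B/A).\label{eq:lap}
\end{align}
Write $y_{t\pm s}=m\pm h$. Since $\underline V(t)\leq V(m,t)$, we have $\Delta_s\underline V(t)\geq\Delta_{(h,s)}V(m,t)\geq\omega$. So $D\leq N\log(B/A)$.

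\emph{Second, $D\leq D/2$.} Fix $V$ and $t$. For $m\in\mathbb R^N$ put
\begin{align*}
V_m(z,u)=V(m+z,t+u)+V(m-z,t-u),
\end{align*}
and let $W_m(u)=-\log\int e^{-V_m(z,u)}dz$. The function $V_m$ satisfies the hypotheses with $2A$, $2B$ and $2\omega$, so its ratio is the same. It is even in $(z,u)$, so $W_m$ is even. By the definition of $D$,
\begin{align*}
2W_m(s)-2W_m(0)=\Delta_sW_m(0)\geq2\omega-D,
\end{align*}
that is, $e^{-W_m(s)}\leq e^{D/2-\omega}e^{-W_m(0)}$. Integrate this over $m$. The change of variables to $m+z$ and $m-z$ gives
\begin{align*}
\int e^{-W_m(u)}dm=2^{-N}e^{-W(t+u)-W(t-u)},
\end{align*}
so we obtain $\omega-\Delta_sW(t)\leq D/2$. Taking the supremum yields $D\leq D/2$, and thus $D\leq0$.
\end{proof}

\begin{proof}[Proof of a) for $\sigma_0<\sigma_*$]
By (\ref{eq:F}) and (\ref{eq:J}), for all $h$ and $k$,
\begin{align*}
\Delta_{(h,k)}J&\geq\|h\|^2/\sigma_0^2-2k\cdot Mh+\|k\|^2\\
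&\geq\|k\|^2-\sigma_0^2\|M^Tk\|^2.
\end{align*}
In view of (\ref{eq:two}), Lemma~\ref{lem:marg} applies to $J$ and gives the same lower bound for $\Delta_k(-\log q)$. Therefore
\[
\nabla^2\log q\preceq-I+\sigma_0^2MM^T\preceq-(1-\sigma_0^2/\sigma_*^2)I.\qedhere
\]
\end{proof}

This proves strict log concavity for small prior variance in every dimension. The last display also gives log concavity at $\sigma_0=\sigma_*$. It remains to prove strictness there, and part b).

\subsubsection{Prior Variance At and Above the Threshold}~\\
We take two copies again, now of a scalar.

\begin{lemma}\label{lem:scalar}
Let $t$ have density proportional to $e^{-\theta t^2/2-\phi(t)}$, where $\theta>0$ and $\phi:\mathbb R\to\mathbb R$ is convex.
\begin{enumerate}
\item[i)] $\mathrm{Var}(t)\leq1/\theta$, with equality only if $\phi$ is affine.
\item[ii)] For each $L>0$ there is a continuous function $\tau_L(\theta)<1/\theta$, not depending on $\phi$, such that $\Delta_L\phi\geq1$ implies $\mathrm{Var}(t)\leq\tau_L(\theta)$.
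\end{enumerate}
\end{lemma}

\begin{proof}
Let $K\geq0$ be a continuous nondecreasing function of $|s|$. Reweighting a positive density of finite variance by $e^{-K(s)}$ lowers $E[s^2]$, strictly unless $K$ is constant. Indeed, with $s'$ an independent copy of $s$,
\begin{align*}
2\,\mathrm{Cov}(s^2,e^{-K(s)})=E[(s^2-s'^2)(e^{-K(s)}-e^{-K(s')})],
\end{align*}
and the integrand is nonpositive.

Write two independent copies of $t$ as $m\pm s$, so that $\mathrm{Var}(t)=2E[s^2]$. Given $m$, the density of $s$ is proportional to $e^{-\theta s^2-K_m(s)}$, where $K_m(s)=\Delta_s\phi(m)$. The function $K_m$ is even, convex and zero at the origin, hence nondecreasing in $|s|$. So $2E[s^2|m]\leq1/\theta$. Equality in i) forces $K_m\equiv0$ for almost every $m$, which makes $\phi$ affine.

If $K_m(L)\geq1$, then by convexity $K_m$ has slope at least $1/L$ beyond $L$. With $b(s)=(|s|/L-1)_+$, the function $K_m-b$ is thus still nondecreasing in $|s|$. Reweighting first by $e^{-b}$ and then by $e^{-(K_m-b)}$ gives
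\begin{align*}
2E[s^2|m]\leq\tau_L(\theta):=\frac{2\int s^2e^{-\theta s^2-b(s)}ds}{\int e^{-\theta s^2-b(s)}ds}<\frac1\theta.
\end{align*}
Averaging over $m$ proves ii).
\end{proof}

Fix $\xi$ and a unit vector $a\in\mathbb R^n$. Put $t=a\cdot Mw$ and $\theta=\sigma_*^2/\sigma_0^2$. Expanding the square in $J$ gives, for $u\in\mathbb R$,
\begin{align}
q(\xi+ua)=q(\xi)\,e^{-ua\cdot\xi-u^2/2}\,E[e^{ut}|\xi].\label{eq:mgf}
\end{align}
Two derivatives of the logarithm give the identity used in \cite{MB1},
\begin{align}
a^T\nabla^2\log q(\xi)\,a=\mathrm{Var}(t|\xi)-1.\label{eq:hess}
\end{align}

If $v=M^Ta$ is zero, this equals $-1$. Otherwise write $w=y+tv/\|v\|^2$ with $y\perp v$, and set
\begin{align*}
V(y,t)=J(w,\xi)-\tfrac\theta2t^2,\quad\phi(t)=-\log\int e^{-V(y,t)}dy.
\end{align*}
When $d=1$ there is nothing to integrate and $\phi=V$. The density of $t$ given $\xi$ is proportional to $e^{-\theta t^2/2-\phi(t)}$. By (\ref{eq:two}), $V$ satisfies the first hypothesis of Lemma~\ref{lem:marg}, and $\phi$ is continuous by dominated convergence.

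A step $h$ in $w$ changes $t$ by $s=a\cdot Mh$, where $s^2\leq\|Mh\|^2\leq\|h\|^2/\sigma_*^2$. The second difference of $V$ along this step is
\begin{align}
\big(\|h\|^2/\sigma_0^2-\theta s^2\big)+\big(\|Mh\|^2-\Delta_hF\big).\label{eq:V}
\end{align}
Both brackets are nonnegative, so $\phi$ is convex by Lemma~\ref{lem:marg}.

\begin{proof}[Proof of a) for $\sigma_0=\sigma_*$]
Here $\theta=1$. By Lemma~\ref{lem:scalar}, (\ref{eq:hess}) is negative unless $t|\xi$ is normal with variance one. In that event (\ref{eq:mgf}) makes $\log p(\xi+ua)$ affine in $u$. This is impossible, because $p(\xi+ua)$ is the posterior average of the standard normal density at $\xi+ua-Mw$, and so tends to zero both as $u\to\infty$ and as $u\to-\infty$.
\end{proof}

\begin{proof}[Proof of b)]
Assume (\ref{eq:cond}), and let $\sigma_0^{-2}\geq\kappa$. Then (\ref{eq:V}) is at least
\begin{align*}
(\sigma_0^{-2}-\kappa)\sigma_*^2s^2-\theta s^2+s^2-C=(1-\kappa\sigma_*^2)s^2-C.
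\end{align*}
Lemma~\ref{lem:marg} gives $\Delta_L\phi\geq1$ for $L^2=(C+1)/(1-\kappa\sigma_*^2)$. This $L$ does not depend on $\xi$, $a$ or $\sigma_0$. By Lemma~\ref{lem:scalar} and (\ref{eq:hess}),
\begin{align*}
\nabla^2\log q\preceq-(1-\tau_L(\theta))I.
\end{align*}
Since $\tau_L(1)<1$ and $\tau_L$ is continuous, $q$ is strongly log concave for all $\sigma_0$ near $\sigma_*$.

Conversely, suppose $q$ is log concave for some $\sigma_0>\sigma_*$. As $F$ is unchanged by shifts in the kernel of $M$, it suffices to bound $\Delta_hF(m)$ for $m$ in the row space of $M$. That space also contains $\nabla F(m)$, so we can choose $\xi$ with
\begin{align*}
M^T\xi=m/\sigma_0^2-\nabla F(m)+M^TMm.
\end{align*}
Then $m$ minimizes $J(\cdot,\xi)$. Let $\underline J=\min_wJ(w,\cdot)$, and let $A,B$ be the constants in (\ref{eq:two}). The bound (\ref{eq:lap}) used only the first hypothesis of Lemma~\ref{lem:marg}, so it applies to $J$. With (\ref{eq:J}) and the convexity of $-\log q$, it gives
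\begin{align*}
\|h\|^2/\sigma_0^2-\Delta_hF(m)&=\Delta_{(h,Mh)}J(m,\xi)\\
&\geq\Delta_{Mh}\underline J(\xi)\geq-d\log(B/A).
\end{align*}
This is (\ref{eq:cond}) with $\kappa=\sigma_0^{-2}$.
\end{proof}

\begin{remark}\label{rem:counter}
Condition (\ref{eq:cond}) can fail. Take $\psi(u)=(u_+)^2$, $c=2$, $\alpha=\frac12$, $r=(1,1)$, $x_1=(1,2)$ and $x_2=(1,-2)$. Then $\sigma_*^2=\frac18$. On the cone $w_1\geq2|w_2|$ we have $F=w_1^2+4w_2^2\leq2\|w\|^2$. Off the cone at most one term of $F$ is nonzero, so $F\leq\frac52\|w\|^2$. The posterior is therefore proper for all $\sigma_0^2<\frac15$.

However, $m=(2s,0)$ and $h=(0,s)$ give $\Delta_hF(m)=8s^2=\|h\|^2/\sigma_*^2$ for every $s>0$. So no $\sigma_0>\sigma_*$ makes $p(\xi)$ log concave. The continuity argument of \cite[Lemma~3]{MB1} treats one $\xi$ at a time, and its margin need not be uniform in $\xi$.
\end{remark}

\subsection{Connections with Classical Inequalities}
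The statement of Lemma~\ref{lem:marg} is a special case of the Pr\'ekopa--Leindler inequality \cite{Pre,Lei}. What we contribute is its proof, which we have not seen elsewhere, although the ingredients are familiar. The estimate (\ref{eq:lap}) is a crude form of Laplace's method. Passing to the sum and difference of two copies is the rotation trick of Brascamp and Lieb \cite{BL75}. In the recent accounts \cite{CE,CLR}, that trick serves to sharpen the Brascamp--Lieb inequality for even functions, with the inequality itself as an input. Removing a finite loss by applying an inequality to a product is the tensor power trick, and doubling is used to find sharp constants in \cite{Lieb}.

Part i) of Lemma~\ref{lem:scalar} is the scalar case of a moment inequality in \cite{BL76}. Its equality case is treated in \cite{HJS}, and the reweighting step is Chebyshev's association inequality. The reduction to a scalar marginal also appears in \cite{BL76} and \cite{MB1}. The matrix estimate in \cite[Lemma~3]{MB1}, which comes from Brascamp--Lieb in singular vector coordinates, is an intermediate step that our proof bypasses. Part b) is related to the work of Brigati and Pedrotti \cite{BP}, who show that enough Gaussian smoothing makes a log-Lipschitz perturbation of a strongly log concave density log concave.

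\section{Future Work}
By (\ref{eq:F}), the posterior is itself log concave when $\sigma_0\leq\sigma_*$, so the coupling has the most to offer in the range of part b). Our proof covers every $\sigma_0$ with $\sigma_0^{-2}\geq\kappa$ and $\tau_L(\sigma_*^2/\sigma_0^2)<1$, but we have not tried to make this range large. It would be useful to know how far it extends for tanh with typical data.

\end{document}
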